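\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{The computing cost of efficient composite likelihood equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A composite likelihood with $m$ components costs $nm$ score evaluations on a sample of size $n$, and its accuracy depends on weights that must be learned from the data. This paper determines how many of these evaluations are needed when the dependence among the components is unknown and arbitrary. Suppose that the best $\ell_1$-bounded combination of the components is as informative as $m^\ast$ independent ones. A fraction $1-\varepsilon$ of this information is attainable if and only if, up to constant factors, the number of evaluations exceeds $m^\ast(n/\varepsilon+m/\varepsilon^2)$ and the sample size exceeds $m^\ast\rho^2\log m/\varepsilon^2$, where $\rho$ is the effective range of a partial score. The lower bounds hold for all estimators and all adaptive ways of choosing the evaluations. They are attained in a single pass through the data. Exact limiting efficiencies are found in two regimes, and one estimator that does not know $m^\ast$ is efficient and asymptotically normal whenever efficiency is possible.
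\end{abstract}

\section{Introduction}\label{sec:intro}

Composite likelihood (CL) methods, which go back to \citet{besag} and \citet{lindsay88}, give up some statistical efficiency in return for a model that is easier to specify and cheaper to evaluate; see \citet{varin} for a survey. The purpose of this paper is to find the best possible rate of exchange between evaluations and efficiency.

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of a random vector $X$ with sub-vectors $S_1,\dots,S_m$. As in \citet{hf17}, the sub-vectors have a common tractable density $f(s;\theta)$ and the dimension of $\theta$ is fixed. Their joint distribution $P$ is not modeled. Write $u(s,\theta)=\nabla\log f(s;\theta)$ for the partial score. A composition rule $w\in\mathbb R^m$ defines the estimating equation
\begin{equation}\label{eq:cl}
\sum_{i=1}^n\sum_{j=1}^m w_j\,u(S_j^{(i)},\theta)=0,
\end{equation}
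whose root has asymptotic variance $\mathcal G(\theta,w)^{-1}/n$, where $\mathcal G$ is the Godambe information. Uniform weights can be very inefficient \citep{coxreid}. The best weights depend on the $m\times m$ covariance matrix of the scores, which is hard to estimate \citep{lindsay11}.

\citet{hf17,hf21} choose $w$ by minimizing an estimated distance to the full likelihood score plus an $\ell_1$-penalty that stands for computing cost. The equation they select is sparse, but selecting it takes all $nm$ scores. Their theory for growing $m$ assumes a lower bound on the score covariance matrix, consistency of its estimate in operator norm, and total information of order $o(\log n)$. They single out the trade-off between computing and efficiency as a largely open question. Another line of work subsamples the terms of (\ref{eq:cl}) according to a prescribed design \citep{dillon,mazo,bevilacqua,wang}. These papers analyze particular procedures, and do not say what the best procedure could achieve with a given budget.

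We answer this question in the minimax sense. Suppose that some $\ell_1$-bounded rule is as informative as $m^\ast$ independent components, and allow $N$ evaluations in total, including those spent on finding the rule. Theorem \ref{thm:main} shows that the smallest possible loss of efficiency, as long as it is small, has the order
\begin{equation}\label{eq:law}
\frac{m^\ast n}{N}+\Big(\frac{m^\ast m}{N}\Big)^{1/2}+\Big(\frac{m^\ast\rho_n^2\log m}{n}\Big)^{1/2}.
\end{equation}
Here $\rho_n$ is constant for bounded scores and a power of $\log m^\ast$ otherwise. The three terms are the cost of applying a good rule, the cost of searching for it, and the error of learning it from $n$ observations. In particular, the threshold for efficient estimation is $m^\ast(n+m)$ evaluations, with no logarithmic factor. We also find the exact limiting efficiency when only the first term matters and, for scores with symmetric tails, when only the third does. No condition on eigenvalues, mixing or joint moments is imposed.

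The closest techniques come from online learning. The weights are updated by a variant of the exponentiated gradient method, and the constant in our upper bound for the third term is that of \citet{kw}. We add the square-root regularizer of \citet{ab}; a sum of the same two regularizers is used by \citet{zs}. Sampling components in proportion to their weights, and observations in proportion to their squared residuals, is an idea of \citet{chw}. For nonnegative $w$, their sublinear perceptron minimizes the empirical variance to relative accuracy $\varepsilon$ from $O\{m^\ast(n+m)\varepsilon^{-2}\log m\}$ entries, and they prove lower bounds for such optimization problems. \citet{hk} obtain additive excess risk $\varepsilon$ in $\ell_1$-constrained regression from $O(\varepsilon^{-2}m\log m)$ entries. These results do not determine the risk of estimating $\theta$. An estimator need not solve any optimization problem for $w$, and it may exploit the known margins through arbitrary nonlinear functions of the data. Our lower bounds therefore need joint distributions with exactly the prescribed margins, in which a good rule exists but is hidden from every procedure.

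Section \ref{sec:method} formulates the problem and describes the estimator. Section \ref{sec:prop} states and proves the main results. Section \ref{sec:ex} specializes them to some standard models, and Section \ref{sec:end} discusses their scope. Three technical lemmas are collected in the appendix.

\section{Main methodology}\label{sec:method}

We estimate the first coordinate $\theta_1$ and treat the others as nuisance parameters. Let $I(\theta)$ be the Fisher information of $f$ and let $\psi_\theta(s)$ be the first coordinate of $I(\theta)^{-1}u(s,\theta)$. We work in the neighborhood $\Theta_n=\{\theta:\|\theta-\theta^\ast\|\le C_0n^{-1/2}\}$ of a fixed point $\theta^\ast$, with $C_0>0$ arbitrary, and put $\sigma^2=\{I(\theta^\ast)^{-1}\}_{11}$. For a random variable, $\|\cdot\|_2$ is the $L^2$-norm.

\subsection{Efficiency under a computing budget}

Fix $B\ge1$, put $B_\pm=(B\pm1)/2$, and let
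\[
\cW=\Big\{w\in\mathbb R^m:\ \sum_jw_j=1,\ \|w\|_1\le B\Big\}.
\]
The elements of $\cW$ are the vectors $B_+p^+-B_-p^-$, where $p^+$ and $p^-$ are probability vectors. The choice $B=1$ gives all composite likelihoods with nonnegative weights. For $w\in\cW$ the sensitivity matrix of (\ref{eq:cl}) is $I(\theta)$, so that
\[
V(P,w):=\{\mathcal G(\theta,w)^{-1}\}_{11}=\var_P\Big\{\sum_jw_j\psi_\theta(S_j)\Big\}.
\]
For scalar $\theta$, any nonzero minimizer of the population criterion of \citet{hf17}, rescaled to have unit sum, minimizes $V(P,\cdot)$ over $\cW$ with $B$ equal to its own $\ell_1$-norm.

Given $m^\ast$, put $v^2=\sigma^2/m^\ast$. Let $\cP_n$ be the set of all pairs $(\theta,P)$ such that $\theta\in\Theta_n$, $P$ is a joint distribution of $(S_1,\dots,S_m)$ with margins $f(\cdot;\theta)$, and
\[
\min_{w\in\cW}V(P,w)\le v^2 .
\]
Thus $m^\ast$ is an effective number of independent components. It takes the place of the total information, denoted by the same symbol in \citet{hf17}.

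A \emph{procedure} requests cells $S_j^{(i)}$ one at a time and then returns an estimate $\hat\theta_1$. Each request may depend on all earlier answers and on external randomization. Computation with requested cells is free. The procedure has \emph{budget} $N$ if its expected number of requests is at most $N$ throughout $\cP_n$. The minimax efficiency is
\begin{equation}\label{eq:eff}
\eff_n=\frac{v^2/n}{\inf\sup_{(\theta,P)\in\cP_n}E(\hat\theta_1-\theta_1)^2},
\end{equation}
where the infimum is over all procedures with budget $N$.

\subsection{Sequential truncation and one-step estimation}\label{sec:alg}

Let $\tilde\theta\in\Theta_n$ be a preliminary value, regarded as fixed. Let $Q_\pm(\delta,\theta)$ be the $(1-\delta)$-quantile of $\pm\psi_\theta$ under $f(\cdot;\theta)$. Choose a level $\delta_0$ small enough that $Q_\pm(\delta_0,\tilde\theta)>0$. Let $Y_j$ be $\psi_{\tilde\theta}(S_j)$ clipped to the interval $[-Q_-(\delta_0,\tilde\theta),Q_+(\delta_0,\tilde\theta)]$, and let $\rho$ be half the length of this interval. Then $|Y_j|\le2\rho$. Write $Y^{(i)}\in\mathbb R^m$ for the vector of clipped values of the $i$th observation.

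The procedure has an integer parameter $k$, positive parameters $K,T,\bar\sigma$, and step sizes $1\ge\tau_1\ge\tau_2\ge\dots>0$, where $\tau_i$ may depend on the steps before the $i$th. Step $i$ produces a number $r_i$ and a vector $g_i$. Define
\[
D_i=nT^2+\sum_{l<i}r_l^2,\qquad \omega_i=\frac{D_1^{1/2}}{D_i^{3/2}},\qquad
\gamma_i=\bar\sigma\Big(\frac{n}{K\omega_i}\Big)^{1/2},\qquad \eta_i=\frac{\tau_i}{B\rho^2},
\]
and, for a probability vector $p$,
\[
\Phi_i(p)=\frac1{\eta_i}\sum_jp_j\log(mp_j)+4\gamma_i\Big(\sqrt m-\sum_j\sqrt{p_j}\Big).
\]
The first two steps below are carried out for $i=1,\dots,n$, and the third at the end.

\begin{itemize}
\item[1)] \emph{Truncation.} Let $p_i^\pm$ minimize $\pm p^\top\sum_{l<i}g_l+\Phi_i(p)$ over probability vectors, and put $w_i=B_+p_i^+-B_-p_i^-$. Draw $k$ independent signed indices, taking $(\pm,j)$ with probability $B_\pm p_{ij}^\pm/B$. Let $r_i$ be the average of the corresponding values $\pm BY_j^{(i)}$.

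\item[2)] \emph{Update.} Put
\[
K_i=K\Big(\omega_ir_i^2+\frac1n\Big),\qquad
q_{ij}=\min\Big\{1,\ K_i\Big(\frac{p_{ij}^++p_{ij}^-}{m}\Big)^{1/2}\Big\}.
\]
Select component $j$ with probability $q_{ij}$. Set $g_{ij}=r_iY_j^{(i)}/q_{ij}$ if $j$ is selected, and $g_{ij}=0$ otherwise.

\item[3)] \emph{Estimation.} Return
\begin{equation}\label{eq:est}
\hat\theta_1=\tilde\theta_1+\frac1n\sum_{i=1}^nr_i-E_{\tilde\theta}Y_1 .
\end{equation}
\end{itemize}

The rule $w_i$ depends only on earlier observations and has unit sum. Hence the $r_i-E_\theta Y_1$ are martingale differences, and learning the weights causes no bias.

\subsection{Computational aspects and choice of the tuning constants}

The selection in the update is made by systematic sampling \citep{madow}. Half-open intervals of lengths $q_{i1},\dots,q_{im}$ are laid end to end, and those that meet a uniformly shifted copy of the integers are selected. At most $1+\sum_jq_{ij}$ components are chosen.

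\begin{lemma}\label{lem:cost}
If $nT^2\ge4B^2\rho^2$, the procedure makes at most $n(k+1)+10K$ requests, whatever the data.
\end{lemma}

\begin{proof}
Since $r_i^2\le4B^2\rho^2\le D_1$, we have $D_{i+1}\le2D_i$. Therefore
$\sum_i\omega_ir_i^2\le2^{3/2}D_1^{1/2}\int_{D_1}^\infty x^{-3/2}dx=2^{5/2}$.
By the Cauchy--Schwarz inequality $\sum_jq_{ij}\le\sqrt2K_i$, so $\sum_{i,j}q_{ij}\le\sqrt2(2^{5/2}+1)K\le10K$.
\end{proof}

For a budget $N$, a number $\epsilon\in(0,1)$ and a small $T$, we take
\begin{equation}\label{eq:tune}
\begin{gathered}
k=\lfloor(1-\epsilon)N/n\rfloor-1,\qquad K=\epsilon N/10,\\
\bar\sigma^2=(1+\epsilon)\{I(\tilde\theta)^{-1}\}_{11},\qquad
\delta_0=T^2/\log^{2\kappa+1}(1/T),
\end{gathered}
\end{equation}
where $\kappa$ is the tail index in Condition C.2 below. The choices of $T$ and $\tau_i$ are given in Section \ref{sec:upper}.

\section{Properties}\label{sec:prop}

Limits are taken as $n\to\infty$. The quantities $m$, $m^\ast$ and $N$ depend on $n$, while $f$, $\theta^\ast$ and $B$ are fixed. The first two conditions concern only a single sub-likelihood.

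\begin{itemize}
\item[C.1] On a neighborhood of $\theta^\ast$, $f(s;\theta)$ is positive and twice continuously differentiable in $\theta$, and
\[
f(s;\theta)/f(s;\theta^\ast)+\|u(s,\theta)\|+\|\nabla u(s,\theta)\|\le F(s),
\]
where $E_{\theta^\ast}F^6<\infty$. The matrix $I(\theta^\ast)$ is nonsingular.
\item[C.2] There are $\kappa\ge0$ and $\ell_\pm\in(0,\infty)$ such that $Q_\pm(\delta,\theta)/\log^\kappa(1/\delta)\to\ell_\pm$ as $(\delta,\theta)\to(0,\theta^\ast)$.
\item[C.3] $m^\ast\to\infty$, $m^\ast=o(m)$ and $m^\ast=o(n)$.
\end{itemize}

Put
\[
\rho_n=\frac{\ell_++\ell_-}2\log^\kappa m^\ast,\qquad \chi=\frac{2(\ell_+\ell_-)^{1/2}}{\ell_++\ell_-}\le1,
\]
and
\[
a_n=\frac{B^2m^\ast n}{N},\qquad b_n=\frac{B^2m^\ast m}{N},\qquad c_n=\frac{2B^2\rho_n^2\,m^\ast\log m}{\sigma^2n}.
\]
Passing to a subsequence, we assume that $(a_n,b_n,c_n,\eff_n)\to(a,b,c,\eff)$ in $[0,\infty]^4$. The letter $C$ denotes positive constants that depend only on $f$, $\theta^\ast$ and $B$.

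\begin{theorem}\label{thm:main}
Under Conditions \emph{C.1--C.3} the following hold.
\begin{itemize}
\item[(i)] $C^{-1}\min\{1,\ a+\sqrt b+\sqrt c\}\le1-\eff\le C(a+\sqrt b+\sqrt c)$. Moreover, $\eff=0$ if and only if $a+b+c=\infty$.
\item[(ii)] If $b=c=0$, then $\eff=(1+a)^{-1}$.
\item[(iii)] If $a=b=0$, then $(1+\sqrt c)^{-2}\le\eff\le(1+\chi\sqrt c)^{-2}$. In particular, $\eff=(1+\sqrt c)^{-2}$ when $\ell_+=\ell_-$.
\end{itemize}
Consequently $\eff_n\to1$ if and only if $m^\ast(n+m)=o(N)$ and $m^\ast\rho_n^2\log m=o(n)$.
\end{theorem}

The theorem is the combination of Theorems \ref{thm:upper} and \ref{thm:lower} below.

\subsection{Accuracy of the sequential composition rule}

We begin with a finite-sample inequality that holds for every joint distribution. Define
\[
R_0^2=\frac1n\sum_{i=1}^nE(w_i^\top Y^{(i)})^2,\qquad R^2=R_0^2+\frac{B^2\bar\sigma^2}k .
\]

\begin{theorem}\label{thm:oracle}
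Suppose that $EY_j^2\le\bar\sigma^2$ and $K\ge4m\rho^2/\bar\sigma^2$. Then $n\,\var(\hat\theta_1)\le n^{-1}\sum_iEr_i^2\le R^2$, and for every $w\in\cW$,
\begin{equation}\label{eq:oracle}
\begin{split}
R^2\le{}&R\Big\{E(w^\top Y)^2+\frac{B^2\bar\sigma^2}k\Big\}^{1/2}
+\frac1nE\Big\{\frac{B^2\rho^2\log m}{\tau_n}+\frac12\sum_{i=1}^n\tau_ir_i^2\Big\}\\
&+404\,B\bar\sigma\Big(\frac m{KT}\Big)^{1/2}(T^2+R^2)^{3/4}.
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Given the past and $Y^{(i)}$, the mean of $r_i$ is $w_i^\top Y^{(i)}$ and its variance is at most $(B/k)\sum_j(B_+p_{ij}^++B_-p_{ij}^-)(Y_j^{(i)})^2$. The vector $Y^{(i)}$ is independent of the past, so the first assertion follows from the martingale property noted after (\ref{eq:est}).

The functions $\Phi_i$ are nonnegative and nondecreasing in $i$. By Lemma \ref{lem:ftrl}, for either sign and every probability vector $p'$,
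\begin{equation}\label{eq:regret}
\pm\sum_i(p_i^\pm-p')^\top g_i\le\frac{\log m}{\eta_n}+4\gamma_n\sqrt m+\sum_i\Gamma_i^\pm,
\end{equation}
with $\Gamma_i^\pm$ as defined there. Fix $i$ and the sign, and drop them from the notation, except in $K_i$. Put
\[
y_j=\mp rY_j,\qquad \hat y_j=\mp g_j,\qquad \bar y=\eta^{-1}\log\sum_jp_je^{\eta y_j}.
\]
A difference of probability vectors is orthogonal to constants. We may therefore subtract $\bar y$ from each $\hat y_j$ and then maximize coordinatewise, which gives $\Gamma\le\sum_j\Gamma_{(j)}$ with
\[
\Gamma_{(j)}=\sup_{x\ge0}\Big[(x-p_j)(\hat y_j-\bar y)-\frac1\eta\Big\{x\log\frac x{p_j}-x+p_j\Big\}-\frac{2\gamma(\sqrt x-\sqrt{p_j})^2}{\sqrt{p_j}}\Big].
\]
Both subtracted terms are nonnegative. We keep the first when $q_j=1$ and the second when $q_j<1$.

If $q_j=1$, then $\hat y_j=y_j$ and $\Gamma_{(j)}\le\eta^{-1}p_j\{e^{\eta(y_j-\bar y)}-1-\eta(y_j-\bar y)\}$. These bounds are nonnegative for all $j$ and sum to $\bar y-p^\top y$. The $y_j$ lie in an interval of length $2\rho|r|$, so Hoeffding's lemma gives
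\begin{equation}\label{eq:ent}
\sum_{j:\,q_j=1}\Gamma_{(j)}\le\eta\rho^2r^2/2 .
\end{equation}

If $q_j<1$, then $q_j\ge K_i(p_j/m)^{1/2}$. Since $K_i\ge2K|r|(\omega/n)^{1/2}$, we have $\gamma K_i\ge2\bar\sigma|r|\sqrt K\ge4\rho|r|\sqrt m$. Hence
\[
|\hat y_j-\bar y|\le4\rho|r|/q_j\le\gamma/\sqrt{p_j}.
\]
Writing $d=\sqrt x-\sqrt{p_j}$, so that $x-p_j=2d\sqrt{p_j}+d^2$, we obtain
\[
\Gamma_{(j)}\le\sup_d\big\{2d\sqrt{p_j}\,(\hat y_j-\bar y)-\gamma d^2/\sqrt{p_j}\big\}=p_j^{3/2}(\hat y_j-\bar y)^2/\gamma .
\]
The expectation of this bound over the selection is at most $2\sqrt m\,p_j(y_j^2+\bar y^2)/(\gamma K_i)$. Next, $|\eta y_j|\le4$, so
\[
p^\top y\le\bar y\le\eta^{-1}\sum_jp_j(e^{\eta y_j}-1)\le14\sum_jp_j|y_j|,
\]
and $\bar y^2\le196\sum_jp_jy_j^2$. Also $K_i\ge K\omega r^2=n\bar\sigma^2r^2/\gamma^2$. The expectation of $\sum_{j:q_j<1}\Gamma_{(j)}$ over the selection is therefore at most $400\sqrt m\,\gamma\sum_jp_jY_j^2/(n\bar\sigma^2)$. As $p$ and $\gamma$ are determined by the past,
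\begin{equation}\label{eq:ts}
E\sum_{j:\,q_j<1}\Gamma_{(j)}\le400\sqrt m\,E\gamma_i/n\le400\sqrt m\,E\gamma_n/n .
\end{equation}

Write $w=B_+p^+-B_-p^-$. Apply (\ref{eq:regret}) with $p'=p^\pm$, multiply by $B_\pm$ and add. By (\ref{eq:ent}) and (\ref{eq:ts}),
\[
E\sum_i(w_i-w)^\top g_i\le E\Big\{\frac{B^2\rho^2\log m}{\tau_n}+\frac12\sum_i\tau_ir_i^2\Big\}+404B\sqrt m\,E\gamma_n .
\]
Jensen's inequality gives $E\gamma_n\le n\bar\sigma(KT)^{-1/2}(T^2+R^2)^{3/4}$. The left side equals
\[
\sum_iE\{(w_i^\top Y^{(i)})(w_i-w)^\top Y^{(i)}\}\ge n(R_0^2-R_0\|w^\top Y\|_2).
\]
Divide by $n$ and add $B^2\bar\sigma^2/k$ to both sides. Then (\ref{eq:oracle}) follows, because $R_0\|w^\top Y\|_2+B^2\bar\sigma^2/k\le R\{E(w^\top Y)^2+B^2\bar\sigma^2/k\}^{1/2}$ by the Cauchy--Schwarz inequality.
\end{proof}

The last term of (\ref{eq:oracle}) contains neither $\log m$ nor $\rho$. The square-root regularizer removes the first, and the dependence of $K_i$ on $r_i^2$ removes the second.

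\subsection{Asymptotic behavior of the one-step estimator}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Assume \emph{C.1--C.3} and $a+b+c<\infty$. Then $\eff>0$ and $1-\eff\le C(a+\sqrt b+\sqrt c)$. If $b=0$, then $\eff\ge(\sqrt{1+a}+\sqrt c)^{-2}$.
\end{theorem}

\begin{proof}
Use (\ref{eq:tune}) with $T=v$ and a constant step size $\tau\in(0,1]$. By Lemma \ref{lem:clip} and $nv^2\to\infty$, the following hold uniformly over $\cP_n$: $\rho\sim\rho_n$, $EY_j^2\to\sigma^2$, $\min_{w\in\cW}\|w^\top Y\|_2\le v+o(v)$, and the bias of $\hat\theta_1$ is $o(v/\sqrt n)$.

Since $a$, $b$ and $c$ are finite, $k\to\infty$, $K/(m\rho^2)\to\infty$ and $nT^2/\rho^2\to\infty$. So Lemma \ref{lem:cost} and Theorem \ref{thm:oracle} apply for large $n$, and the budget is respected. Let $x=\limsup_n\sup_{\cP_n}R/v$, so that $\eff\ge x^{-2}$. Dividing (\ref{eq:oracle}) by $v^2$ shows that $x$ is finite and
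\begin{equation}\label{eq:x}
x^2\le x\sqrt{1+a_\epsilon}+\frac c{2\tau}+\frac{\tau x^2}2+C(b/\epsilon)^{1/2}(1+x^2)^{3/4},\qquad a_\epsilon=\frac{1+\epsilon}{1-\epsilon}\,a .
\end{equation}
In particular $\eff>0$.

For the second assertion we may suppose $a,b,c<1$. Take $\epsilon=1/2$ and $\tau=\sqrt{c'}$ with $c<c'<1$. Then (\ref{eq:x}) gives first $x\le C$, and then $x\le1+C(a+\sqrt b+\sqrt{c'})$. Let $c'\downarrow c$.

If $b=0$, take $c'>c$, $x_0=\sqrt{1+a_\epsilon}+\sqrt{c'}$ and $\tau=\sqrt{c'}/x_0$. With $c'$ in place of $c$, the number $x_0$ is the only positive solution of equality in (\ref{eq:x}). Hence $x\le x_0$. Let $c'\downarrow c$ and $\epsilon\downarrow0$.
\end{proof}

This tuning uses $m^\ast$. In the regime where full efficiency is possible, that knowledge is not needed.

\begin{corollary}\label{cor:adapt}
Assume \emph{C.1--C.3} and $a=b=c=0$. Use (\ref{eq:tune}) with $\epsilon=1/2$,
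\[
T^2=\frac mN+\frac{\log m}n\log^{2\kappa}\Big(\frac n{\log m}\Big),\qquad\tau_i=(D_1/D_i)^{1/2}.
\]
For large $n$ the procedure makes at most $N$ requests, and $nE(\hat\theta_1-\theta_1)^2\le v^2\{1+o(1)\}$ uniformly over $\cP_n$. Along any sequence in $\cP_n$ with $\min_{w\in\cW}V(P,w)=v^2$,
\[
\frac{\sqrt n(\hat\theta_1-\theta_1)}v\overset D\to N(0,1),\qquad\frac1{nv^2}\sum_{i=1}^nr_i^2\overset P\to1 .
\]
\end{corollary}

\begin{proof}
We have $m/N=o(v^2)$ and $(\log m)/n=o\{v^2/\log^{2\kappa}(1/v)\}$, so $T=o(v)$. By Lemma \ref{lem:clip}, $\rho\le C\log^\kappa(N/m)$ and $\rho\le C\log^\kappa(n/\log m)$. Thus $K/(m\rho^2)\to\infty$ and $\rho^2\log m\le CnT^2$, and Lemma \ref{lem:cost} and Theorem \ref{thm:oracle} apply.

As in Lemma \ref{lem:cost}, $\sum_i\tau_ir_i^2\le2^{3/2}(D_1D_{n+1})^{1/2}$. By Jensen's inequality, the last two terms of (\ref{eq:oracle}) are at most $CT(T^2+R^2)^{1/2}+CT^{1/2}(T^2+R^2)^{3/4}$. Hence $R\le v+o(v)$. The bias is $o(v/\sqrt n)$ by Lemma \ref{lem:clip}, which proves the risk bound.

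Now let $w^\ast$ minimize $E(w^\top Y)^2$ over $\cW$, and put $r_i^\ast=w^{\ast\top}Y^{(i)}$. By Lemma \ref{lem:clip}, $Er_i^{\ast2}\sim v^2$ and $Er_i^\ast=o(v)$. Convexity of $\cW$ gives $E(r_ir_i^\ast)\ge Er_i^{\ast2}$, so
\[
\frac1n\sum_iE(r_i-r_i^\ast)^2\le R^2-Er_1^{\ast2}=o(v^2).
\]
The $r_i-r_i^\ast$ are martingale differences, so both limits need only be proved with $r_i^\ast$ in place of $r_i$. The $r_i^\ast$ are i.i.d.\ and bounded by $2B\rho=o(v\sqrt n)$. Lindeberg's theorem and Chebyshev's inequality complete the proof.
\end{proof}

The radius $C_0$ is arbitrary and does not enter the procedure, so these conclusions persist if $C_0\to\infty$ slowly enough. By conditioning, the two limits then hold when $\tilde\theta$ is computed, at the parametric rate, from one sub-vector of each observation in a separate subsample whose share of the data vanishes slowly enough.

\subsection{Limits on the efficiency of arbitrary procedures}

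We use a one-dimensional submodel. Let $\theta_t=\theta^\ast+tI(\theta^\ast)^{-1}(1,0,\dots,0)^\top/\sigma^2$ for $|t|\le t_n=Av/\sqrt n$, where $A$ is a large constant. The first coordinate of $\theta_t$ is $\theta_1^\ast+t$. Write $f_t=f(\cdot;\theta_t)$ and $\psi=\psi_{\theta^\ast}$, and let a dot denote differentiation in $t$. Then $\dot f_0=\psi f_0/\sigma^2$. All estimates below are uniform in $|t|\le t_n$.

Condition C.1 has two consequences. First, $f_t/f_0\to1$ uniformly on $\{F\le1/v\}$, because $|\log(f_t/f_0)|\le C|t|F$. Second, $\|\psi_{\theta_t}-\psi\|_2=O(t_n)=o(v)$. So a sequence of distributions with margins $f_t$ lies eventually in $\cP_n$ if, for some rules $w\in\cW$,
\begin{equation}\label{eq:member}
\limsup_n\ v^{-2}E\Big\{\sum_jw_j\psi(S_j)\Big\}^2<1 .
\end{equation}

For a large constant $F_0$, let $\cA_0=\{F\le F_0\}$ and $\psi^\circ=E_{\theta^\ast}(\psi\mid\cA_0)$. Let $h$ be the multiple of $(\psi-\psi^\circ)1_{\cA_0}$ that satisfies
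\[
\int hf_0=0,\qquad\int h\psi f_0=1 .
\]
The function $h$ is bounded, and $h\to\psi/\sigma^2$ in $L^2(f_0)$ as $F_0\to\infty$. By Lemma \ref{lem:vt}, it suffices to bound the Fisher information about $t$ in what a procedure sees.

\begin{lemma}\label{lem:sampling}
Under \emph{C.1} and \emph{C.3}, if $0<a<\infty$ then $\eff\le(1+a)^{-1}$.
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1/2)$. Let $Z_1,Z_2$ be independent with a symmetric density whose square root is smooth and compactly supported, with variance at most $1-\epsilon$ and Fisher information for location at most $1+2\epsilon$. Such a density is obtained by cutting off a normal one. Put
\[
\Lambda_\pm=vZ_1+\sqrt v\,B_\mp Z_2 .
\]
Split the components into two nearly equal halves, marked $+$ and $-$. Given $(Z_1,Z_2)$, let the $S_j$ be independent with density $f_t+\Lambda_\pm hf_0$ in the half marked $\pm$. The margins are $f_t$.

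Spread the weight $\pm B_\pm$ evenly over the half marked $\pm$. Then $\sum_jw_j\psi(S_j)$ has conditional mean $vZ_1+O(t_n)$ and conditional variance $O(1/m)=o(v^2)$. So (\ref{eq:member}) holds.

Let $\alpha=a/\{B(1+a)\}$, and reveal to the procedure, for each observation, the pair $\Lambda_\pm'=\Lambda_\pm+(1\mp\alpha)t$. This pair is equivalent to
\[
Z_1+(1-B\alpha)t/v,\qquad Z_2+2\alpha t/\sqrt v,
\]
so its information is at most $(1+2\epsilon)\{(1-B\alpha)^2/v^2+4\alpha^2/v\}$. Given these pairs, the cells are independent with densities $f_t+\{\Lambda_\pm'-(1\mp\alpha)t\}hf_0$. The conditional information in a cell converges to $\int\{\psi/\sigma^2-(1\mp\alpha)h\}^2f_0$. This is at most $(\alpha^2+\epsilon)/\sigma^2$ when $F_0$ is large, whichever cell is requested. Conditional informations add, and $Nv^2/(n\sigma^2)\to B^2/a$. Lemma \ref{lem:vt} gives
\[
\eff\le(1+2\epsilon)(1-B\alpha)^2+B^2(\alpha^2+\epsilon)/a .
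\]
The right side tends to $(1+a)^{-1}$ as $\epsilon\to0$.
\end{proof}

The other two terms of (\ref{eq:law}) come from a single construction. A common factor affects all components on an event of probability $\delta$, and a few hidden components react to it differently. A rule that knows the hidden components can cancel part of the factor. Outside this event, the dependence is arranged so that the rule has almost no error while the data carry almost no information.

Fix $\zeta\in(0,1)$. We need a number $\delta\in[v^{2-\zeta},1/4]$ and a probability density $\nu$ that vanishes outside $\{F\le1/v\}$ and satisfies
\begin{equation}\label{eq:nu}
\begin{gathered}
\tfrac12v^{\zeta/4}f_01_{\cA_0}\le\nu\le\frac{f_0}{2\delta},\qquad\int\psi\nu=0,\\
\varrho^2:=\int\psi^2\nu\ge C^{-1},\qquad|\psi|\le C\varrho\ \text{ on }\{\nu>0\}.
\end{gathered}
\end{equation}
Note that $\delta\varrho^2\le\sigma^2/2$. Fix constants $x>0$, $y\ge0$ and $\lambda\in(0,1)$ with $(x-y)^2+\lambda<1$, and a small $\epsilon>0$. Put
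\begin{gather*}
\beta=\frac{xv}{\sqrt\delta},\qquad\Delta=\frac{yv}{B\sqrt\delta},\qquad\alpha=\frac1{\delta\beta},\\
m_1=\frac{2B^2\delta\varrho^2}{\lambda v^2},\qquad G=\lceil v^{-\zeta/2}\rceil,\qquad H=\lceil\epsilon/v^2\rceil .
\end{gather*}
Then $\beta+\Delta=O(v^{\zeta/2})$, $\alpha t_n\to0$, $m_1\ge C^{-1}v^{-\zeta}$ and $m_1+H=o(m)$.

Call the first $H$ components \emph{helpers} and give them the label $z_j=0$. Split the others into $G$ nearly equal groups. Give them independent labels $z_j$, equal to each of $+1$ and $-1$ with probability $m_1/m$, and to $0$ otherwise. The labels are shared by all observations.

Given the labels, one observation is generated as follows. Draw $Z\in\{0,\pm1\}$ with $\Pr(Z=\pm1)=\delta(1\pm\alpha t)/2$.
\begin{itemize}
\item If $Z\ne0$, the $S_j$ are independent with densities $\phi_{z_j}$, where
\[
\phi_z=\nu+\beta Zhf_0-z\Delta(Z-\alpha t)\psi\nu/\varrho^2 .
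\]
\item If $Z=0$, draw $U_1,\dots,U_G$ independently from $\bar f_t=(f_t-\delta\nu-thf_0)/(1-\delta)$, and set every component in group $l$ equal to $U_l$. Put
\[
\bar U=G^{-1}\sum_l\psi(U_l),\qquad W=\bar U\,1\{|\bar U|\le\epsilon^2\}.
\]
Draw the helpers independently from $\bar f_t-\epsilon^{-1}(W-E_tW)hf_0$.
\end{itemize}

By (\ref{eq:nu}), $\phi_z/\nu\to1$ uniformly on $\{\nu>0\}$. For small $\epsilon$ and large $n$, the two densities used when $Z=0$ lie between $f_t/4$ and $2f_t$. The event $Z\ne0$ contributes $\delta\nu+thf_0$ to each margin and the event $Z=0$ contributes $(1-\delta)\bar f_t$. So every margin is exactly $f_t$, whatever the labels.

The \emph{record} of a procedure consists of its randomization, its requested cells, all the $Z^{(i)}$, and all observations with $Z^{(i)}=0$. For a non-helper $j$, let $\Pi_j^\pm$ be the conditional probability that $z_j=\pm1$ given the record, at the true $t$. The ability of the procedure to recognize hidden components is measured by
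\[
\varpi_n=\frac1m\sum_{j>H}\sum_\pm E(\Pi_j^\pm\mid z_j=\pm1).
\]

\begin{lemma}\label{lem:hidden}
Assume \emph{C.1--C.3}. Suppose that, for each admissible $x$, $\epsilon$ and $A$, we have $\varpi_n\le\varpi+o(1)$ uniformly in $t$ for every procedure making on average at most $\{1+o(1)\}N$ requests. Then
\begin{equation}\label{eq:hidden}
\eff\le\frac{1+Cy^2\sqrt\varpi/\lambda}{(y+\sqrt{1-\lambda})^2}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Membership in $\cP_n$.} By Chernoff's bound, with probability tending to one each group contains at least $m_1/(2G)$ labels of each sign. On this event, in each group spread the weight $\pm B_\pm/G$ evenly over the components labeled $\pm1$. Give each helper the weight $\epsilon/H$. After division by $1+\epsilon$ these weights belong to $\cW$. Let $\Psi$ be the weighted sum of the $\psi(S_j)$ before this division.

Put $\mu_t=\int\psi\bar f_t$. Then $\mu_t=O(t^2)$ and $\dot\mu_t=O(|t|)$. By C.1 and C.2, each moment of $\psi$ under $\bar f_t$ is bounded. Rosenthal's inequality then shows that $\|\bar U-W\|_2$ is smaller than any fixed negative power of $G$, and hence is $o(v)$.

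Given $Z=0$ and the $U_l$, the mean of $\Psi$ is $\bar U-W+E_tW+\epsilon\mu_t$, whose $L^2$-norm is $o(v)$. Its conditional variance is at most $C\epsilon^2/H\le C\epsilon v^2$. Given $Z=\pm1$, the mean of $\Psi$ is $(1+\epsilon)\beta Z-B\Delta(Z-\alpha t)$, and its variance is at most $\{1+o(1)\}\varrho^2(2B^2/m_1+\epsilon^2/H)$. Therefore
\[
v^{-2}E\Psi^2\le\{(1+\epsilon)x-y\}^2+\lambda+C\epsilon+o(1),
\]
and (\ref{eq:member}) holds for small $\epsilon$.

\emph{Information in the revealed part of the record.} This part does not depend on the labels. The information in $Z$ is $\delta\alpha^2/(1-\alpha^2t^2)\sim(xv)^{-2}$. The information in each $U_l$ is at most $C$. By the Cauchy--Schwarz inequality,
\[
|\partial_tE_tW|\le|\dot\mu_t|+C\sqrt G\,\|\bar U-W\|_2\to0 .
\]
So the conditional information in each helper is also at most $C$ for large $n$. In total, the revealed part carries information at most $\{x^{-2}+C\epsilon+o(1)\}n/v^2$.

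\emph{Information in the requests.} Let $L_j^\pm$ be the product of $\phi_{\pm1}/\phi_0$ over the requested cells of component $j$ with $Z^{(i)}\ne0$, and put $M_j^\pm=\partial_t\log L_j^\pm$. The density $\phi_0$ and the rule for choosing requests do not involve $t$. Given the revealed part, the likelihood is therefore proportional to
\[
\prod_{j>H}\Big\{1-\frac{2m_1}m+\frac{m_1}m(L_j^++L_j^-)\Big\},
\]
and its score is $\sum_{j>H}(\Pi_j^+M_j^++\Pi_j^-M_j^-)$.

As requests are made, the $j$th summand accumulates the scores of the predictive densities of the cells of component $j$. It is thus a martingale. Each request changes only one summand, so the summands are orthogonal. The information is consequently at most
\begin{equation}\label{eq:info}
2\sum_{j,\pm}E(\Pi_j^\pm M_j^\pm)^2=\frac{2m_1}m\sum_{j,\pm}E\{\Pi_j^\pm(M_j^\pm)^2\mid z_j=\pm1\}.
\end{equation}

Given $z_j=\pm1$ and the $Z^{(i)}$, the variable $M_j^\pm$ is the final value of a martingale with at most $\sum_i|Z^{(i)}|$ nonzero increments, each bounded by $C\Delta\alpha/\varrho$. Since $n\delta\to\infty$, Burkholder's inequality gives
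\[
E\{(M_j^\pm)^4\mid z_j=\pm1\}\le C(n\delta\Delta^2\alpha^2/\varrho^2)^2 .
\]
By the Cauchy--Schwarz inequality and $(\Pi_j^\pm)^2\le\Pi_j^\pm$, the quantity (\ref{eq:info}) is at most
\[
Cm_1\frac{n\delta\Delta^2\alpha^2}{\varrho^2}\sqrt{\varpi_n}=\frac{2Cy^2\sqrt{\varpi_n}}{\lambda x^2}\cdot\frac n{v^2}.
\]
Apply Lemma \ref{lem:vt}, let $\epsilon\to0$, and then let $x\uparrow y+\sqrt{1-\lambda}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Under \emph{C.1--C.3},
\[
\eff\le\min\Big\{\frac1{1+a},\ \ 1-C^{-1}\min(1,\sqrt b),\ \ \frac1{(1+\chi\sqrt c)^2}\Big\},
\]
and $\eff=0$ if $b=\infty$.
\end{theorem}

\begin{proof}
Let $\nu^\circ=f_0(\cdot\mid\cA_0)-\psi^\circ hf_0$, so that $\int\nu^\circ=1$ and $\int\psi\nu^\circ=0$. We have $\psi^\circ=O(F_0^{-5})$ and $\sup|h|=O(F_0)$. We can therefore fix $F_0$ such that $f_0/2\le\nu^\circ\le2f_0$ on $\cA_0$ and $\int\psi^2\nu^\circ\ge\sigma^2/2$. Then $\delta=1/4$ and $\nu=\nu^\circ$ satisfy (\ref{eq:nu}).

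\emph{The first bound.} Taking $y=0$ and $\lambda\to0$ in (\ref{eq:hidden}) gives $\eff\le1$, which settles the case $a=0$. Lemma \ref{lem:sampling} covers $0<a<\infty$. The case $a=\infty$ follows because $\eff_n$ is nondecreasing in $N$.

\emph{The second bound.} Suppose $b>0$, and keep $\delta=1/4$ and $\nu=\nu^\circ$. We use the change of measure familiar from bandit problems \citep{auer}. Let $N_j$ be the number of requests to component $j$. For large $n$, $\Pr(z_j=0)\ge1/2$, so
\[
E(\Pi_j^\pm\mid z_j=0)\le2m_1/m,\qquad E(N_j\mid z_j=0)\le2EN_j .
\]
The Kullback--Leibler divergence $\mathrm{KL}(\phi_0\,\|\,\phi_{\pm1})$ is at most $\int(\phi_0-\phi_{\pm1})^2/\phi_{\pm1}\le2\Delta^2/\varrho^2$. By the chain rule, the corresponding divergence between the laws of the record given $z_j=0$ and given $z_j=\pm1$ is at most $4\Delta^2EN_j/\varrho^2$. Pinsker's and Jensen's inequalities yield
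\[
\varpi_n\le o(1)+C\Big(\frac{\Delta^2N}{\varrho^2m}\Big)^{1/2}\le o(1)+\frac{Cy}{\sqrt{b_n}} .
\]
By (\ref{eq:hidden}),
\[
\eff\le\frac{1+Cy^{5/2}b^{-1/4}/\lambda}{(y+\sqrt{1-\lambda})^2}.
\]
If $b=\infty$, let $y\to\infty$ to get $\eff=0$. Otherwise take $y=\lambda=\epsilon_0\min(1,\sqrt b)$ with $\epsilon_0\le1/4$. The denominator is at least $1+y/2$. The numerator is at most $1+C\sqrt{\epsilon_0}\,y\le1+y/4$ for a small constant $\epsilon_0$. Hence $1-\eff\ge y/5$.

\emph{The third bound.} Suppose $c>0$. We now make the event $Z\ne0$ rare and put $\nu$ in the tails of $\psi$. Let $\delta=v^{2-\zeta}$ and $\delta'=\delta\log(1/\delta)$, and define
\[
\cA_\pm=\{Q_\pm(\delta',\theta^\ast)\le\pm\psi\le Q_\pm(\delta,\theta^\ast),\ F\le1/v\}.
\]
Under $f_0$ each of these sets has probability at least $\delta'-\delta-O(v^6)$, which is of larger order than $\delta$. By C.2, $\psi\sim\pm\ell_\pm\log^\kappa(1/\delta)$ uniformly on $\cA_\pm$. Let $\nu^\dagger$ be the mixture of $f_0(\cdot\mid\cA_+)$ and $f_0(\cdot\mid\cA_-)$ under which $\psi$ has mean zero, and take
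\[
\nu=v^{\zeta/4}\nu^\circ+(1-v^{\zeta/4})\nu^\dagger .
\]
Then (\ref{eq:nu}) holds for large $n$, with
\[
\varrho^2\sim\ell_+\ell_-\log^{2\kappa}(1/\delta)\sim(1-\zeta/2)^{2\kappa}\chi^2\rho_n^2 .
\]

We have $E(\Pi_j^\pm\mid z_j=\pm1)=(m/m_1)E(\Pi_j^\pm)^2$. By Jensen's inequality this is largest when all cells are requested, so assume that they are. Since $m_1=O(v^{-\zeta}\varrho^2)=o(m^\zeta)$, we have $\Pi_j^\pm\le m^{\zeta-1}L_j^\pm$ for large $n$.

Given $z_j=\pm1$, the variable $\log L_j^\pm$ is a sum of $n$ i.i.d.\ terms. Because $\phi_{\pm1}/\phi_0\to1$ uniformly, its mean is asymptotic to
\[
\frac{n\delta\Delta^2}{2\varrho^2}\sim\frac{y^2\log m}{(1-\zeta/2)^{2\kappa}\chi^2c_n},
\]
and its variance is at most a constant times its mean. Suppose that
\[
y^2<(1-\zeta)(1-\zeta/2)^{2\kappa}\chi^2c .
\]
Then $m^{\zeta-1}L_j^\pm\to0$ in probability by Chebyshev's inequality, and hence $\varpi_n\to0$. So (\ref{eq:hidden}) gives $\eff\le(y+\sqrt{1-\lambda})^{-2}$. Every $y<\chi\sqrt c$ is allowed for small enough $\zeta$. Let $\lambda\to0$ and $y\uparrow\chi\sqrt c$.
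\end{proof}

\section{Examples for special families of models}\label{sec:ex}

\subsection{Common location}

Let $S_j\sim N(\theta,1)$ with an arbitrary copula. Then $\kappa=1/2$, $\ell_\pm=\sqrt2$ and $\rho_n^2=2\log m^\ast$. With an unlimited budget and $c<\infty$, Theorem \ref{thm:main}(iii) shows that the minimax root mean squared error is asymptotic to
\[
\frac1{\sqrt{nm^\ast}}+\frac{2B\sqrt{\log m^\ast\log m}}n .
\]
The first term is the error guaranteed by the best rule in $\cW$. The second is proportional to the $\ell_1$-bound $B$. Thus an $\ell_1$-penalty, which \citet{hf17} introduced to represent computing, appears in the exact risk even when computing is free. For the logistic location model, $\psi_\theta(s)=3\tanh\{(s-\theta)/2\}$, and the same conclusion holds with $c_n=6B^2m^\ast(\log m)/n$.

\subsection{A fixed number of evaluations per observation}

Suppose that $m=o(n)$, $c=0$ and $N=kn$, with $k$ of the order of $m^\ast$. By Theorem \ref{thm:main}(ii),
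\[
\eff_n=\frac k{k+B^2m^\ast}+o(1).
\]
For $B=1$ this agrees to first order with the efficiency curve computed by \citet{hf21} for exchangeable normal variables with correlation $1/m^\ast$. That curve is therefore the minimax one over all dependence structures, for every family satisfying C.1 and C.2. An efficiency of $90\%$ takes $9B^2m^\ast$ evaluations per observation. If instead $n=o(m)$, the search dominates and the threshold for the total budget is $m^\ast m$.

\subsection{Discrete and pairwise components}

If $S_j$ takes finitely many values, C.1 implies C.2 with $\kappa=0$. The requirement on the sample size is then $m^\ast\log m=o(n)$.

If $S_j$ is a standard bivariate normal pair with correlation $\theta$, the score is
\[
\frac{W_1-1}{2(1+\theta)}-\frac{W_2-1}{2(1-\theta)},
\]
where $W_1$ and $W_2$ are independent chi-squared variables with one degree of freedom. Here $\kappa=1$, $\ell_\pm=\sigma^2/(1\pm\theta^\ast)$ and $\chi=(1-\theta^{\ast2})^{1/2}$. The requirement becomes $m^\ast\log^2m^\ast\log m=o(n)$. In both cases the threshold for the budget is $m^\ast(n+m)$.

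\section{Conclusion and final remarks}\label{sec:end}

When only the sub-likelihoods are specified, the cost of efficient CL estimation is governed by the effective number of components $m^\ast$. An order of $m^\ast$ evaluations is needed for each observation and for each candidate component. A separate requirement on the sample size cannot be removed by any amount of computing. The estimator of Corollary \ref{cor:adapt} is efficient as soon as both thresholds are exceeded, and $n^{-1}(\sum_ir_i^2)^{1/2}$ is a valid standard error that needs no further evaluations.

The scope of these results has two main limits. First, cost is counted in evaluations of sub-likelihoods. The arithmetic for maintaining the weights, of order $m$ per observation in a direct implementation, is not counted. Second, the lower bounds use all joint distributions with the given margins. If the sub-vectors are known to overlap, or a model for their dependence is available, the upper bounds still hold but better procedures may exist.

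We have found the order, but not the exact constant, when $0<b<\infty$, when $a$ and $c$ are both positive, and when $c>0$ and $\ell_+\ne\ell_-$. Scores whose two tails have different orders, such as that of a normal variance, satisfy Theorem \ref{thm:oracle} but fall outside C.2.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}

The first lemma is the standard bound for following the regularized leader.

\begin{lemma}\label{lem:ftrl}
Let $\mathcal B_i(p',p)=\Phi_i(p')-\Phi_i(p)-(p'-p)^\top\partial_p\Phi_i(p)$ and
\[
\Gamma_i^\pm=\sup_{p'}\{\pm(p_i^\pm-p')^\top g_i-\mathcal B_i(p',p_i^\pm)\},
\]
the supremum being over probability vectors. Then, for every probability vector $p$,
\[
\pm\sum_{i\le n}(p_i^\pm-p)^\top g_i\le\Phi_n(p)+\sum_{i\le n}\Gamma_i^\pm .
\]
\end{lemma}

\begin{proof}
It suffices to treat the sign $+$. Put $J_i(p)=p^\top\sum_{l<i}g_l+\Phi_{\min(i,n)}(p)$, and let $J_i^{\min}$ be its minimum. For $i\le n$ the minimizer $p_i^+$ has positive coordinates, so $J_i(p')=J_i^{\min}+\mathcal B_i(p',p_i^+)$. Since $J_{i+1}(p')\ge J_i(p')+p'^\top g_i$, we get
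\[
J_{i+1}^{\min}\ge J_i^{\min}+p_i^{+\top}g_i-\Gamma_i^+ .
\]
Sum over $i$, and use $J_1^{\min}=0$ and $J_{n+1}^{\min}\le J_{n+1}(p)$.
\end{proof}

\begin{lemma}\label{lem:clip}
Assume \emph{C.1} and \emph{C.2}, let $T\to0$, and choose $\delta_0$ as in (\ref{eq:tune}). Uniformly in $\theta,\tilde\theta\in\Theta_n$, we have $\rho\sim\frac12(\ell_++\ell_-)\log^\kappa(T^{-2})$ and, under $\theta$,
\[
\|Y_j-\psi_\theta(S_j)\|_2=o(T)+O(n^{-1/2}),\qquad E\hat\theta_1-\theta_1=o(Tn^{-1/2})+O(n^{-1}).
\]
\end{lemma}

\begin{proof}
The statement about $\rho$ follows from C.2. So does the bound
\[
E_{\tilde\theta}(Y_j-\psi_{\tilde\theta})^2\le\sum_\pm\int_0^{\delta_0}Q_\pm(x,\tilde\theta)^2dx\le C\delta_0\log^{2\kappa}(1/\delta_0)=o(T^2).
\]
By C.1, $|Y_j-\psi_{\tilde\theta}|\le CF$ and
\[
|f(\cdot;\theta)^{1/2}-f(\cdot;\tilde\theta)^{1/2}|\le\|\theta-\tilde\theta\|F^{3/2}f(\cdot;\theta^\ast)^{1/2}.
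\]
Hence the $L^2$-norm of $Y_j-\psi_{\tilde\theta}$ under $\theta$ is $o(T)+O(n^{-1/2})$. Also $I(\theta)$ is Lipschitz near $\theta^\ast$, so $|\psi_\theta-\psi_{\tilde\theta}|\le C\|\theta-\tilde\theta\|F$. This proves the first bound.

For the second, $E\hat\theta_1=\tilde\theta_1+E_\theta Y_1-E_{\tilde\theta}Y_1$. Taylor's formula gives
\[
E_\theta Y_1-E_{\tilde\theta}Y_1=E_{\tilde\theta}\{Y_1u(S_1,\tilde\theta)\}^\top(\theta-\tilde\theta)+O(n^{-1}).
\]
Finally, $E_{\tilde\theta}\{\psi_{\tilde\theta}\,u(S_1,\tilde\theta)\}=(1,0,\dots,0)^\top$, and replacing $\psi_{\tilde\theta}$ by $Y_1$ changes this vector by $o(T)$.
\end{proof}

\begin{lemma}\label{lem:vt}
Suppose that for each $A$ there are distributions $P_{t,z}$, where $z$ is random with a law free of $t$, such that:
\begin{itemize}
\item[(i)] with probability tending to one, $(\theta_t,P_{t,z})\in\cP_n$ for all $|t|\le t_n$;
\item[(ii)] for every procedure making on average at most $\{1+o(1)\}N$ requests at each $t$, what the procedure sees is a function of a record whose Fisher information about $t$, with $z$ integrated out, is at most $\{J+o(1)\}n/v^2$ uniformly in $t$. The density of the record is absolutely continuous in $t$ and its score has mean zero.
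\end{itemize}
Then $\eff\le J$.
\end{lemma}

\begin{proof}
Take a procedure with budget $N$. We may assume that it never requests a cell twice. Let $\epsilon_n\to0$ be a positive bound for the probability that the event in (i) fails. Halt the procedure, with an arbitrary estimate, if it attempts more than $N/\sqrt{\epsilon_n}$ requests, and project its estimate of $t$ onto $[-t_n,t_n]$.

The modified procedure makes on average at most $(1+\sqrt{\epsilon_n})N$ requests. By Markov's inequality, its risk averaged over $z$ exceeds the maximal risk of the original procedure over $\cP_n$ by at most $4t_n^2(\epsilon_n+\sqrt{\epsilon_n})=o(v^2/n)$.

Give $t$ the prior density $t_n^{-1}\cos^2\{\pi t/(2t_n)\}$ on $[-t_n,t_n]$, whose Fisher information is $\pi^2/t_n^2$. The van Trees inequality \citep{gill} states that the Bayes risk is at least the reciprocal of the sum of the prior information and the average information in the record. This lower bound is at least $(v^2/n)\{J+\pi^2/A^2+o(1)\}^{-1}$. Hence $\eff\le J+\pi^2/A^2$, and $A$ is arbitrary.
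\end{proof}

\end{document}
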